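# Relational Renormalization of Random Matrices: A short proof of the exponent θ = 1/2 for the Ward-constrained flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahoche and Ousmane Samary recently built a renormalization group for the quartic Hermitian matrix model on the spectrum of an intermediate field. In a single-trace truncation with vanishing anomalous dimension $\eta$, they found a Wilson–Fisher-like fixed point with one relevant direction and exponent $\theta=1/2$. We give a shorter derivation of this result. One elementary integral shows that the background spectrum has a square-root edge. This holds for every intermediate coupling $\beta>0$ if the quartic coupling satisfies $a_4>-1/12$, and for $0<\beta<1/\sqrt{24}$ if $a_4=-1/12$. One rank-one test field then yields both the planar flow of the truncation, to all orders, and the Ward identity. Under the closure and boundedness assumptions of the original work, this identity gives $\eta=O(\sqrt k)$ at infrared scale $k$. Finally, the flow at $\eta=0$ has exactly one analytic fixed point with a simple zero. The order of vanishing of analytic perturbations at that zero shows that its exponents are $1/2-n$, $n\ge0$. The closure remains an assumption, and we make no claim about fixed points of the untruncated flow.

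**Highlights.** The derivation needs no ansatz for the spectral density, no finite-part integral and no numerical input. A single Taylor coefficient excludes a second relevant direction.

## 1 Introduction, motivation and related works

**General background.** The spectrum of a large Gaussian Hermitian matrix is described by Wigner's semicircle. Pastur determined what happens when an independent matrix is added [2]. We write $\mathbb C^+$ for the upper half-plane.

> **Theorem (Pastur).** Let $A$ be an $N\times N$ Hermitian matrix with weight $e^{-\frac N2\operatorname{Tr}A^2}$. Let $B$ be a Hermitian matrix independent of $A$, whose empirical spectral distribution converges weakly in probability to a compactly supported probability measure $\nu$. Then that of $A+B$ converges in the same sense to a probability measure $\varphi_0$. Its transform $g(z)=\int\varphi_0(dx)/(z-x)$ satisfies
> $$g(z)=\int\frac{\nu(d\xi)}{z-g(z)-\xi},\qquad z\in\mathbb C^+. \tag{1}$$

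**Renormalization group approach and open issues.** A $U(N)$-invariant matrix model has no momentum by which to order its fluctuations. Brézin and Zinn-Justin used the matrix size instead [3], and Eichhorn and Koslowski [4] combined this idea with the Wetterich equation [5]. Lahoche and Ousmane Samary [1] take the eigenvalues of a Hubbard–Stratonovich field as momenta, which respects the symmetry. They reach $\theta=1/2$ in four steps, each of which we shorten.

1. **The infrared theory is three-dimensional.** In [1] the square-root edge comes from $R$-transforms and a separate study of the solution branches at $a_4=-1/12$. Here one integral covers all $a_4\ge-1/12$.
2. **The vertex expansion resums.** In [1] the functional equation is matched to four beta functions and adopted as a definition beyond them. Here it follows at all orders of the same truncation from a rank-one field.
3. **The anomalous dimension vanishes.** In [1], following [6], the Ward identity is derived from infinitesimal unitary transformations and evaluated with a semicircular ansatz for the density. Here it comes from the same rank-one field, and power counting replaces the evaluation. We keep the closure and boundedness assumptions of [1].
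4. **Exactly one direction is relevant.** In [1] the fixed point is a Hadamard finite part and one eigenvector is exhibited. The absence of other relevant directions rests on numerical truncations. Here the fixed point is a convergent monotone integral, and its whole spectrum on analytic perturbations follows from an order of vanishing.

Several ingredients are known. The edge criterion of step 1 and the injectivity argument behind it go back to Biane [7]; see also [8]. The general edge theorem of [9] covers $a_4>-1/12$ but excludes the critical density. Step 2 resembles the removal of one row and column in [3]. All-order single-trace equations for a different regulator appear in [4], and a reduction of tensor flows to $O(N)$ flows appears in [10].

The equation of step 4 is, after rescaling, that of the three-dimensional $O(N)$ model at $N=\infty$, whose exponents date from Wegner and Houghton [11]. They have been derived by a triangular recursion at the minimum of the potential [12] and from closed-form solutions [13, 14]. They were also obtained for the vector version of the relational flow [15]. The shortest global treatment we know is Knorr's [16, Sec. II D]. He writes the inverse of the fixed point with a hypergeometric function, obtains monotonicity from a second hypergeometric expression, and integrates the eigenvalue equation after a change of variable.

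We borrow the inversion from this literature, and our eigenfunctions are the known ones. Our counting argument is the usual indicial equation, close in spirit to [12]. The simplification is that we never evaluate the fixed point or integrate the eigenvalue equation.

**Outline.** Section 2 proves the square-root law and Section 3 derives the functional flow. Section 4 treats the anomalous dimension and proves the main theorem. Section 5 lists what remains open. Sections 3 and 4.1 use the planar formalism of [1]: field expansions are formal series, and $N\to\infty$ is taken first by replacing spectral sums with integrals. Sections 2.2 and 4.2 are independent of these conventions.

## 2 Relational background and its infrared edge

In this section we identify the law of the intermediate field and determine its behavior at the bottom of the spectrum.

### 2.1 Intermediate field at large N

Let $M$ be Hermitian, with weight $\exp[-N\operatorname{Tr}(\frac12M^2+\frac{a_4}4M^4)]$ and $a_4\ge-1/12$. Its limiting density is the one-cut solution of [17], which we arrange as

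$$\mu_M(x)=\frac1{2\pi}\Big[\sqrt{1+12a_4}\,(b^2-x^2)^{1/2}-a_4\,(b^2-x^2)^{3/2}\Big],\qquad b^2=\frac{8}{1+\sqrt{1+12a_4}}, \tag{2}$$

for $|x|\le b$. When $a_4<0$, this is understood as the solution in the metastable well. We only use that the spectral distribution of $M$ converges to (2).

For $\beta>0$ and $u=a_4+2\beta^2$, the intermediate field $\sigma$ is introduced through the action

$$N\operatorname{Tr}\Big[\tfrac12\sigma^2+\tfrac12M^2+\beta\sigma M^2+\tfrac u4M^4\Big]=N\operatorname{Tr}\Big[\tfrac12(\sigma+\beta M^2)^2+\tfrac12M^2+\tfrac{a_4}4M^4\Big].$$

Thus $\sigma=A-\beta M^2$, with $A$ Gaussian and independent of $M$. Its limiting law $\varphi_0$ obeys (1), where $\nu$ is the image of $\mu_M$ under $x\mapsto-\beta x^2$.

### 2.2 Square-root law in the IR

> **Claim.** Let $a_4\ge-1/12$ and $\beta>0$, with $\beta<\beta_c:=1/\sqrt{24}$ if $a_4=-1/12$. Then the support of $\varphi_0$ has a lowest point $x_-$. Near this point $\varphi_0$ has a density, and for some $C>0$,
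> $$\rho(p):=\varphi_0(x_-+p)=C\sqrt p\,\big(1+O(p)\big),\qquad p\downarrow0. \tag{3}$$

*Proof.* Put $H(w)=w+\int\nu(d\xi)/(w-\xi)$ and $\xi_-=-\beta b^2$. On $(-\infty,\xi_-)$ we have $H''<0$, and $H'\to1$ at $-\infty$. At the other end, monotone convergence gives

$$1-H'(\xi_-)=\frac1{\beta^2}\int_{-b}^b\frac{\mu_M(x)\,dx}{(b^2-x^2)^2}=\begin{cases}+\infty,&a_4>-1/12,\\[2pt] 1/(24\beta^2),&a_4=-1/12.\end{cases} \tag{4}$$

Indeed, the first term of (2) makes the integral diverge unless it is absent, and the second contributes $-a_4/2$. So $H'$ has exactly one zero $w_*$ in $(-\infty,\xi_-)$. Set $x_-=H(w_*)$.

For $z\in\mathbb C^+$, equation (1) says that $\omega(z)=z-g(z)\in\mathbb C^+$ solves $H(w)=z$. There is no other solution in $\mathbb C^+$. Any solution there has $\int|w-\xi|^{-2}\nu(d\xi)<1$, as one sees by taking imaginary parts. Two distinct solutions would satisfy $\int(w_1-\xi)^{-1}(w_2-\xi)^{-1}\nu(d\xi)=1$, contradicting the Cauchy–Schwarz inequality.

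It therefore suffices to find local solutions in $\mathbb C^+$. We use that an analytic function which is real on the real axis, with positive derivative at a real point, sends nearby points of $\mathbb C^+$ into $\mathbb C^+$.

Each $x<x_-$ equals $H(w)$ for some $w<w_*$, where $H'(w)>0$. The local inverse of $H$ is then $\omega$. Hence $g$ extends analytically across $x$ with real values, and $\varphi_0$ has no mass below $x_-$.

Since $H''(w_*)<0$, there is an analytic local coordinate $w=\psi(\zeta)$, real for real $\zeta$, with $\psi(0)=w_*$, $\psi'(0)>0$ and $H(\psi(\zeta))=x_--\zeta^2$. For $z\in\mathbb C^+$ near $x_-$, it follows that

$$\omega(z)=\psi\big(i\sqrt{z-x_-}\,\big),$$

with the principal square root. This is continuous up to the real axis. Stieltjes inversion gives $\rho(p)=\pi^{-1}\operatorname{Im}\psi(i\sqrt p)$, which is (3) with $C=\psi'(0)/\pi$. ∎

The law (3) is that of the density of states of the Laplacian on $\mathbb R^3$. In this sense the infrared theory is three-dimensional.

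**Remark 1.** At $a_4=-1/12$, the condition supplied by (4) reads $\beta^2<-a_4/2$, that is, $u<0$. This explains the coincidence, noticed in [1], between $\beta_c$ and the value of $\beta$ at which $u$ vanishes.

## 3 Functional renormalization group

We now freeze $\sigma$ and let $M$ fluctuate. One variation formula will give both the flow equation and the Ward identity.

### 3.1 Variation formula and truncation

Diagonalize $\sigma$ and measure its eigenvalues from the edge. This gives momenta $P=\operatorname{diag}(p_1,\dots,p_N)$, with $p_1=0$ and distribution $\rho$. After rescaling $M$ by $\beta^{-1/2}$ and adding a regulator, the action is

$$S=\frac N2\sum_{i,j}K_{ij}|M_{ij}|^2+N\operatorname{Tr}\Big(\frac{m_0}2M^2+\frac{u_0}4M^4\Big),\qquad K_{ij}=p_i+p_j+R_k(p_i,p_j),$$

where $m_0=\beta^{-1}+2x_-$ and $u_0=u/\beta^2$. We take the deep-infrared regulator of [1],

$$R_k(p,p')=Z\,(2k-p-p')\,\mathbf 1_{p<k}\,\mathbf 1_{p'<k}.$$

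Here $Z=Z(k)>0$ is the wave-function renormalization. A dot denotes $k\partial_k$, and $\eta=-\dot Z/Z$.

The effective action $\Gamma_k[\Pi]$, with $\Pi=\langle M\rangle$, is the Legendre transform of the logarithm of the partition function with sources, minus $\frac N2\sum R_k(p_i,p_j)|\Pi_{ij}|^2$. When the kernel $K$ is varied at fixed $\Pi$, the Legendre transform changes by $\langle\delta S\rangle$. Separating mean and variance gives

$$\delta\Gamma_k=N\operatorname{Tr}(\delta P\,\Pi^2)+\frac12\sum_{i,j}\delta K_{ij}\,G_{ij}[\Pi],\qquad G_{ij}[\Pi]:=N\big\langle|M_{ij}-\Pi_{ij}|^2\big\rangle. \tag{5}$$

The covariance of $M$ is the inverse of the regulated Hessian of $\Gamma_k$. For $\delta=k\partial_k$, formula (5) is the Wetterich equation.

The truncation of [1] is

$$\Gamma_k[\Pi]=N\operatorname{Tr}\big(ZP\,\Pi^2+V(\Pi)\big),\qquad V(\chi)=\frac m2\chi^2+\sum_{n\ge2}\frac{u_{2n}}{2n}\chi^{2n}. \tag{6}$$

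The flow of $V$ is read from the single-trace terms at zero external momentum. Set $\bar m=m/(Zk)$ and $\bar u_{2n}=Z^{-n}k^{(n-3)/2}u_{2n}$. These couplings are the Taylor coefficients of

$$q(y):=\frac{V'(\chi)}{Zk\chi}=\bar m+\sum_{n\ge2}\bar u_{2n}y^{n-1},\qquad y:=\frac{Z\chi^2}{\sqrt k}.$$

The regulator enters through one number $c_k$, defined by $\int\rho(p)\dot R_k(0,p)\,dp=Zk^{5/2}c_k$. Since

$$\dot R_k(0,p)=Z\big[\big(2k-\eta(2k-p)\big)\mathbf 1_{p<k}+k^2\delta(p-k)\big],$$

equation (3) gives

$$c_k=C\Big(\frac73-\frac{14}{15}\eta\Big)+O\big(k(1+|\eta|)\big). \tag{7}$$

As in [1], a propagator multiplying $\delta(p-k)$ takes its value from the side $p<k$. Remark 4 discusses this convention.

### 3.2 Resummation on a rank-one field

> **Proposition 1.** In the planar limit of the truncation (6), the beta functions of $\bar m,\bar u_4,\bar u_6,\dots$ are, to all orders, the Taylor coefficients of
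> $$\dot q=-(1-\eta)q+\Big(\frac12+\eta\Big)yq'-\frac{2c_k\,q'}{(2+q)^2}. \tag{8}$$

*Proof.* At a diagonal field $\operatorname{diag}(\chi_1,\dots,\chi_N)$, the Hessian of $\operatorname{Tr}V$ multiplies the entry $(i,j)$ by the divided difference $(V'(\chi_i)-V'(\chi_j))/(\chi_i-\chi_j)$. This is immediate for monomials. Choose

$$\Pi_\chi=\operatorname{diag}(\chi,0,\dots,0).$$

Only the first row and column of $G_{ij}$ then depend on $\chi$. Their $2(N-1)$ off-diagonal entries, on which the divided difference is $V'(\chi)/\chi=Zkq$, give the single-trace terms. The entry $(1,1)$ gives the double-trace terms, which are smaller by $1/N$. Dividing (5) by $N$, we obtain, up to a term independent of $\chi$,

$$\dot V(\chi)=\int\frac{\rho(p)\,\dot R_k(0,p)\,dp}{Zp+R_k(0,p)+Zkq}=\frac{c_kk^{3/2}}{2+q},$$

because $Zp+R_k(0,p)=2Zk$ for $p<k$. Now apply $\chi^{-1}\partial_\chi=2Zk^{-1/2}\partial_y$. The left side becomes $Zk[\dot q+(1-\eta)q-(\frac12+\eta)yq']$, and the right side becomes $-2Zk\,c_kq'/(2+q)^2$. ∎

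The first four coefficients of (8) reproduce the beta functions listed in [1]. The proof also shows why a vector model appears: at leading order, $\chi$ interacts with a single row of the matrix.

## 4 Ward identity and constrained flow

We first show that the assumptions of [1] force $\eta\to0$. We then find the fixed point and the critical exponents of the limiting equation.

### 4.1 Anomalous dimension in the deep IR

The interaction is $U(N)$-invariant and does not involve the momenta. We may therefore apply (5) with $\delta=\partial/\partial p_1$, again at the field $\Pi_\chi$. For $j\ne1$, define the propagator $G$ and the four-point vertex $\gamma$ by

$$G_{1j}[\Pi_\chi]^{-1}=G(p_j)^{-1}+\gamma(p_j)\chi^2+O(\chi^4),\qquad\gamma(0)=u_4.$$

At order $\chi^2$, the left side of (5) is $NZ\chi^2$ and the first term on the right is $N\chi^2$. In the sum, only the first row and column contribute, with $\delta K_{1j}=1-Z\mathbf 1_{p_j<k}$. As $N\to\infty$, we get

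$$\boxed{Z-1+\int\rho(p)\,r(p)\,G(p)^2\gamma(p)\,dp=0,\qquad r(p):=1-Z\mathbf 1_{p<k}.} \tag{9}$$

This is the Ward identity of [1]. Its loop runs over the whole spectrum, so further input is needed. We use the two assumptions made there.

**(H1) Closure.** For all $p$ in the spectrum,

$$G(p)^{-1}=m+Zp+R_k(0,p),\qquad\dot m+\dot Zp=-2J\gamma(p),$$

where $J:=\int\rho\,G^2\dot R_k(0,\cdot)\,dp$.

**(H2) Boundedness.** As $k\to0$, the quantities $Z$, $\bar m$ and $\bar u_4$ stay bounded, and $\liminf\bar m>-1$.

The last condition keeps $G$ free of poles. In this scheme, as in [1], the identity (9) replaces the equation for $Z$ obtained by projecting the truncated flow.

> **Proposition 2.** Assume (3), (H1) and (H2). Then (9) implies $\eta=O(\sqrt k)$ as $k\to0$, and $Z$ tends to a positive constant.

*Proof.* Subtracting the closure relation at $p=0$ from the one at $p$ gives $2J\gamma(p)=2Ju_4+\eta Zp$. Multiply (9) by $2ZJ$ and write $\bar G=ZG$:

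$$\eta\int\rho\,r\,p\,\bar G^2\,dp=2ZJ\Big[1-Z-\bar u_4\sqrt k\int\rho\,r\,\bar G^2\,dp\Big]. \tag{10}$$

By (H2), $\bar G$ lies between two positive constant multiples of $1/(k+p)$. Since $\rho$ is a probability distribution satisfying (3),

$$\sqrt k\int\rho\,\bar G^2dp=O(1),\qquad\int_0^k\rho\,p\,\bar G^2dp=O(\sqrt k),\qquad\liminf_{k\to0}\int\rho\,p\,\bar G^2dp>0.$$

So the bracket in (10) is bounded, and the integral on the left stays away from zero. By (7), $ZJ=\sqrt k\,c_k/(2+\bar m)^2=O(\sqrt k\,(1+|\eta|))$. Hence $|\eta|\le\mathrm{const}\cdot\sqrt k\,(1+|\eta|)$, and $\eta=O(\sqrt k)$. Finally, $\eta\,dk/k$ is integrable at zero, so $\ln Z$ converges. ∎

**Remark 2.** In [1], $\gamma$ is replaced by $u_4$ in the regulator term of (9). This replaces $r$ by $1$ on the left of (10) and leaves the proof unchanged.

### 4.2 The Ward-constrained flow: fixed point and spectrum

By Proposition 2 and (7), the coefficients of (8) converge as $k\to0$. With $s=\ln k$ and $c=7C/3$, the limiting equation is

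$$\boxed{\partial_sq=-q+\Big(\frac y2-h(q)\Big)q',\qquad h(q):=\frac{2c}{(2+q)^2},\qquad q>-2.} \tag{11}$$

This is the Ward-constrained flow of [1]. We call $\theta$ a *critical exponent* of a fixed point if the linearized flow has a solution $e^{-\theta s}f(y)$ with $f\not\equiv0$ analytic on $[0,\infty)$. It is *relevant* if $\operatorname{Re}\theta>0$.

> **Theorem.** For every $c>0$, equation (11) has exactly one fixed point $q_*$ that is analytic on $[0,\infty)$ and has a simple zero. It satisfies $q_*'>0$, $q_*(c)=0$, $-1<\bar m_*<0$ and $\bar u_{4*}>0$. Its critical exponents are
> $$\theta_n=\tfrac12-n,\qquad n=0,1,2,\dots,$$
> each with a one-dimensional eigenspace. In particular, there is exactly one relevant direction, and its exponent is $\theta=1/2$.

*Proof.* **Fixed point.** Where $q'\ne0$, the function $q$ is stationary exactly when its inverse $y=Y(q)$ satisfies

$$qY'=\tfrac12Y-h(q). \tag{12}$$

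For $q>-2$, define

$$Y(q):=c+\int_0^1\frac{h(0)-h(tq)}{t^{3/2}}\,dt. \tag{13}$$

The integrand is $O(t^{-1/2})$, locally uniformly for complex $q\notin(-\infty,-2]$, so $Y$ is analytic. Since $h'<0$, we have $Y'>0$. An integration by parts gives

$$qY'=\int_0^1t^{-1/2}\,\partial_t\big[h(0)-h(tq)\big]\,dt=h(0)-h(q)+\tfrac12(Y-c),$$

which is (12) because $h(0)=c/2$. By monotone convergence, $Y\to+\infty$ as $q\to\infty$ and $Y\to-\infty$ as $q\downarrow-2$. Therefore $q_*:=Y^{-1}$ is an analytic fixed point on all of $\mathbb R$, with $q_*'>0$ and $q_*(c)=0$. In particular, $\bar u_{4*}=q_*'(0)>0$.

Expanding (13) for $|q|<2$ shows that $\bar m_*=q_*(0)=-2\tau$, where $\tau$ is the unique root in $(0,1)$ of

$$\sum_{n\ge1}\frac{n+1}{2n-1}\,\tau^n=1. \tag{14}$$

The first term is $2\tau$, so $\tau<1/2$ and $-1<\bar m_*<0$.

Any analytic fixed point with a simple zero has a local inverse solving (12) near $q=0$. Its difference $\sum_n d_nq^n$ from $Y$ satisfies $(n-\frac12)d_n=0$, and so vanishes. The identity theorem gives uniqueness.

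**Critical exponents.** Put $v=y/2-h(q_*)$. The fixed-point equation says $vq_*'=q_*$, so

$$v=(y-c)+O\big((y-c)^2\big).$$

Since $v'=\frac12-h'(q_*)q_*'$, the linearization of (11) is

$$Lf=-f+vf'-h'(q_*)q_*'f=(vf)'-\tfrac32f.$$

If $f=(y-c)^n+\cdots$, then $Lf=(n-\frac12)(y-c)^n+\cdots$. An eigenfunction with $Lf=-\theta f$ therefore obeys

$$\boxed{\theta=\tfrac12-(\text{order of vanishing of }f\text{ at }y=c).}$$

Two independent eigenfunctions with the same $\theta$ would have a nonzero combination vanishing to higher order, which is impossible. Every order occurs: $f_n=q_*^nq_*'$ has $vf_n=q_*^{n+1}$, and hence $Lf_n=(n-\frac12)f_n$. ∎

With $\tau=a^2$, equation (14) sums to $3a(1-a^2)\operatorname{artanh}a=2-3a^2$, the equation found in [1]. It gives $\bar m_*\approx-0.7767$, independently of $c$. The stationary equation at $y=0$ gives $\bar u_{4*}=-\bar m_*(2+\bar m_*)^2/(2c)$, which is about $0.2491$ for $c=7/3$. In the $O(N)$ model the scale parameter is $\sqrt k$, so the correlation-length exponent is $1/(2\theta)=1$, the three-dimensional spherical value.

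**Remark 3.** Both regularity conditions in the theorem are needed. For every $\theta$, the function $|q_*|^{1/2-\theta}q_*'$ solves the eigenvalue equation on $[0,c)$. Analyticity at the origin alone thus selects no exponent. Without the condition of a simple zero, one also finds the Gaussian fixed point and the tricritical family described in [14].

**Remark 4.** Apart from (14), the proof uses only that $h$ is analytic on a half-line containing $0$, has $h'<0$, tends to zero at infinity and is not integrable at the left endpoint. The zero of $q_*$ is then at $2h(0)$. For example, treating the step in $R_k$ as a limit of smooth steps replaces $h$ by

$$2C\Big[\frac4{3(2+q)^2}+\frac1{(1+q)(2+q)}\Big],\qquad q>-1,$$

which has these properties. The exponents are the same for both treatments of $\delta(p-k)$, whereas the value of $\bar m_*$ refers to the convention of [1].

## 5 Conclusion and outlook

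Within the truncation and closure of [1], the route from the quartic matrix model to $\theta=1/2$ consists of the integral (4), a rank-one test field, the estimate of (10) and an order of vanishing. It also supplies proofs of two points that [1] checks at finite order: the resummation and the absence of a second relevant direction.

Three questions lie outside this argument.

1. **Beyond the closure.** Assumptions (H1) and (H2) are not derived from the matrix integral. Determining the anomalous dimension of the untruncated planar theory would require the full momentum dependence of $G$ and $\gamma$.
2. **Finite truncations.** The vertex series of $q_*$ converges near the origin because $q_*$ is analytic. It is a separate question whether the fixed points of polynomial truncations converge to $q_*$. This is observed numerically in [1, 13] and is neither used nor proved here.
3. **The endpoint $\beta=\beta_c$.** At $a_4=-1/12$ and $\beta=\beta_c$, the critical point of $H$ reaches the support of $\nu$. We have not revisited the discussion of double scaling given for this case in [1].
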